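# Event Triggered Optimal Voltage Control Under Nonlinear Power Flow

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inverters can regulate the voltages of a distribution network while transmitting a price only after it has moved by more than a threshold $\kappa$. For linearized power flow, Magnússon, Fischione and Li proved that the time average of the resulting injections is within $\mathcal O(1/\sqrt t+\sqrt\kappa)$ of the optimum. We analyze their algorithms under nonlinear power flow. We assume that the linearization error is $\varepsilon$-Lipschitz and that the voltage limits can be met with a margin that covers this error. At every iteration $t$, both the voltage violation and the excess over the globally optimal cost are then $\mathcal O(1/t+\kappa+\varepsilon^2)$, and the distance to the optimum is $\mathcal O(1/\sqrt t+\kappa+\varepsilon)$. Under these assumptions the iterates need not converge, and each term in the violation bound has optimal order. An accelerated variant with a prescribed horizon $T=\mathcal O(1/\varepsilon)$ has violation $\mathcal O(1/T^2+\kappa)$.

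## 1 INTRODUCTION

Renewable generation causes fast voltage swings in distribution networks, and inverters can counter them with reactive power. Controllers that use only local measurements may fail at this task [8]. Distributed algorithms therefore let the buses exchange Lagrange multipliers, or prices [15, 18].

To save communication, Magnússon, Fischione and Li [14] transmit a price only when its change exceeds a threshold $\mathrm{ET}(t)$. They propose a broadcast algorithm, DIST-ETVC, and a version coordinated by a system operator, DEC-ETVC. Their main theorem treats the first algorithm under linearized power flow. With zero thresholds, the injection is within $\mathcal O(1/\sqrt t)$ of the optimum. With positive thresholds only its time average is controlled, and the error is $\mathcal O(1/\sqrt t+\sqrt\kappa)$ for $\mathrm{ET}(t)=\kappa$. The nonlinear model and the second algorithm are studied by simulation.

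More is known for convex problems. Exact dual gradient methods converge linearly under an error bound whose constant depends on the instance [16]. The inexact oracles of [11] cover gradients taken at shifted points, and reduce $\sqrt\kappa$ to $\kappa$ for averages. With additive gradient errors, the best dual gradient norm among $t$ iterates is at most $\mathcal O(1/\sqrt t)$ plus the error level [1].

Under nonlinear power flow the control problem is in general nonconvex, and the price update is no longer a gradient step. The analyses in [6, 10] regularize the multipliers. They bound the distance to the solution of a regularized, linearized problem by a multiple of the model error. The stability certificates in [9] rest on monotonicity, and the method in [12] re-estimates the linearization from data. Unregularized dual ascent with a fixed sensitivity matrix has been found very robust in experiments [17].

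The aim of this paper is to prove such robustness for both algorithms of [14], with no regularization and no monotonicity hypothesis. If the linearization error is $\varepsilon$-Lipschitz and a feasibility margin covers it, every injection has voltage violation and cost excess $\mathcal O(1/t+\kappa+\varepsilon^2)$. The cost is compared with the global optimum of the nonlinear problem. The main point is that the model error enters at second order along the whole trajectory, even when the trajectory oscillates forever. We know of no earlier bound of this kind. We also prove lower bounds, and show that acceleration withstands the model error up to horizons of order $1/\varepsilon$.

Several of our tools are adapted from earlier work. Lemma 2 b) is a shifted-point oracle in the sense of [11]. Lemma 4 is a discrete form of Brézis' regularization estimate for gradient flows [2], proved with the descent inequalities used in [19]. Lemma 6 is an inexact-oracle version of the finite-dimensional last-iterate bound of [5]. The accelerated variant uses the accumulative regularization of [13], with the inner iteration of [3].

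### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\mathbf 1$ for the all-ones vector. Inequalities, absolute values, quotients and the positive part $[\cdot]_+$ act entrywise. The projection of $z$ onto $[\alpha,\beta]$ is $[z]_\alpha^\beta$.

## 2 SYSTEM MODEL AND PROBLEM FORMULATION

### 2.1 System Model

Consider a radial network with feeder bus $0$ at voltage $1$ and branch buses $1,\dots,N$. Line $e$ has impedance $z_e$ and reactance $x_e=\operatorname{Im}z_e>0$. Let $\mathcal P_i$ be the path from $0$ to $i$, and put $Z_{ij}=\sum_{e\in\mathcal P_i\cap\mathcal P_j}z_e$. The complex voltages $V$ and power injections $s$ satisfy
$$V=\mathbf 1+Z\,\overline{(s/V)},\tag{1}$$
which is the phasor form of the branch flow model [4].

Buses $1,\dots,I$ have inverters. Their reactive injections $q$ range over a compact box $\mathcal Q=[\underline q,\bar q]$, and all other injections are fixed. Let $v(q)\in\mathbb R^I$ be their squared voltage magnitudes. The linearized model is
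$$v(q)=Xq+d,\qquad X_{ij}=2\sum_{e\in\mathcal P_i\cap\mathcal P_j}x_e,\tag{2}$$
with $d$ constant. The controllers use $X$, but we require only the following of the network.

**Assumption 1.** The map $q\mapsto v(q)-Xq$ is $\varepsilon$-Lipschitz on $\mathcal Q$.

For model (1), the ratio $\varepsilon/\|X\|$ can be bounded independently of the network size. Define
$$W_{ij}=\sum_{e\in\mathcal P_i\cap\mathcal P_j}|z_e|,\qquad \ell=\max_{q\in\mathcal Q}\max_i\sum_{j=1}^NW_{ij}|s_j|,\qquad \chi=\max_e\frac{|z_e|}{x_e}.$$
The next lemma is proved in Appendix A.

**Lemma 1.** *If $\ell\le1/10$, then for each $q\in\mathcal Q$ Eq. (1) has a unique solution with $\|V-\mathbf 1\|_\infty\le1/8$. This solution satisfies Assumption 1 with $\varepsilon=8\chi\ell\|X\|$. Each entry of $v(q)-Xq$ varies by at most $30\ell^2$ over $\mathcal Q$.*

### 2.2 Optimal Voltage Control

Given $a_i>0$, the control problem is
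$$\min_{q\in\mathcal Q}\ C(q):=\sum_{i=1}^I\Big(\frac{a_i}2q_i^2+b_iq_i\Big)\quad\text{subject to}\quad\underline v\le v(q)\le\bar v.\tag{3}$$
Let $q^*$ be any global minimizer and $C^*=C(q^*)$. We denote by $\operatorname{Viol}(q)$ the Euclidean distance from $v(q)$ to $[\underline v,\bar v]$.

**Assumption 2.** There are $q^\circ\in\mathcal Q$ and $\sigma>0$ such that
$$\underline v+\sigma\mathbf 1\le v(q)+X(q^\circ-q)\le\bar v-\sigma\mathbf 1\qquad\text{for all }q\in\mathcal Q.$$

For model (2) this is Slater's condition. In the setting of Lemma 1, it holds whenever $v(q^\circ)$ meets the limits with margin $\sigma+30\ell^2$.

## 3 ALGORITHM: EVENT TRIGGERED OPTIMAL VOLTAGE CONTROL

We recall the two algorithms of [14], with the index of the threshold shifted by one.

### 3.1 Distributed Algorithm

Bus $i$ keeps multipliers $\underline\lambda_i,\bar\lambda_i\ge0$, the price $\pi_i=\underline\lambda_i-\bar\lambda_i$, and its last transmitted price $\hat\pi_i$.

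**DIST-ETVC Algorithm**

**STEP 1 Initialization:** Set $t=0$ and all variables to zero.

**STEP 2 Event Triggered Communication:** If $|\pi_i(t)-\hat\pi_i|>\mathrm{ET}(t)$, bus $i$ sets $\hat\pi_i=\pi_i(t)$ and broadcasts it. Each bus $i$ then forms $z_i(t)=(X\hat\pi)_i$.

**STEP 3 Local Control and Measurement:** Bus $i$ injects $q_i(t)=[(z_i(t)-b_i)/a_i]_{\underline q_i}^{\bar q_i}$ and measures $v_i(t)=v_i(q(t))$.

**STEP 4 Local Update:** Bus $i$ computes
$$\underline\lambda_i(t+1)=[\underline\lambda_i(t)+\gamma(\underline v_i-v_i(t))]_+,\qquad\bar\lambda_i(t+1)=[\bar\lambda_i(t)+\gamma(v_i(t)-\bar v_i)]_+.$$
Then $t$ is increased and the algorithm returns to Step 2.

**Remark 1.** In [14] a bus is also silent when two consecutive local prices are zero. For constant thresholds this clause is redundant. For decreasing thresholds it can leave an outdated price in force forever, contrary to the bound $|\pi_i-\hat\pi_i|\le\mathrm{ET}$ used in that paper's analysis. We therefore omit it.

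### 3.2 Decentralized Algorithm

In the **DEC-ETVC Algorithm**, the messages of Step 2 go to a system operator. The operator sends $(X\hat\pi)_i$ to bus $i$ if it differs by more than $\mathrm{ET}(t)$ from the value last sent. Bus $i$ uses the latest value received as $z_i(t)$.

## 4 MAIN CONVERGENCE RESULTS

Put $a=\min_ia_i$ and $L=4\|X\|^2/a$. Let $\Gamma=\sqrt I\|X\|/a$ for DIST-ETVC and $\Gamma=\sqrt I(\|X\|+1)/a$ for DEC-ETVC. When $0\le\mathrm{ET}(t)\le\kappa$ for all $t$, define
$$B=\frac{(\|\nabla C(q^\circ)\|+a\Gamma\kappa)^2}{2a\sigma}.$$

### 4.1 Main Results

**Theorem 1 (Nonlinear Power Flow).** *Let Assumptions 1 and 2 hold, let $0<\gamma\le1/L$, and let $0\le\mathrm{ET}(t)\le\kappa$ for all $t$. For $t\ge1$ put*
$$\eta(t)=\Gamma\max_{\lfloor t/2\rfloor\le\tau\le t}\mathrm{ET}(\tau),\qquad\rho(t)=\frac{64B}{\gamma t}+17\sqrt{\frac a\gamma}\,\eta(t)+K\frac{\varepsilon^2B}a,$$
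*where $K=2\cdot10^6$. Then both algorithms satisfy*

a) $\operatorname{Viol}(q(t))\le\rho(t)$,

b) $C(q(t))-C^*\le2B\rho(t)+a\big(\eta(t)+\sqrt2\,\varepsilon B/a\big)^2$,

c) $\|q(t)-q^*\|\le\dfrac{2B}{\sqrt{a\gamma t}}+5\sqrt I\,\big(\eta(t)+\sqrt2\,\varepsilon B/a\big)$.

*Proof.* See Section 5.2. □

The theorem covers every step size allowed in [14], and it concerns the power actually injected at time $t$. It involves no error-bound constant and no condition number of $X$. The contribution of the thresholds vanishes whenever $\mathrm{ET}(t)\to0$, however slowly. The numerical constants have not been optimized.

In the linear case the margin is unnecessary.

**Theorem 2 (Linearized Power Flow).** *Suppose that (2) holds, that (3) is feasible with optimal multiplier $\lambda^*$, and that $0<\gamma\le1/L$. For $0\le t_0<t$ put*
$$R^2=\|\lambda^*\|^2+\gamma a\Gamma^2\sum_{\tau<t_0}\mathrm{ET}(\tau)^2,\qquad\eta=\Gamma\max_{t_0\le\tau\le t}\mathrm{ET}(\tau).$$
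*Then both algorithms satisfy*
$$\|q(t)-q^*\|\le\frac R{\sqrt{a\gamma(t-t_0)}}+5\sqrt I\,\eta,\qquad\operatorname{Viol}(q(t))\le\frac{4R}{\gamma(t-t_0)}+10\sqrt{\frac a\gamma}\,\eta.$$

*Proof.* See Section 5.3. □

With $t_0=0$, the first term of the distance bound is exactly that of [14, Theorem 1]. The last iterate now replaces the average, and $\kappa$ replaces $\sqrt\kappa$. With $t_0=\lfloor t/2\rfloor$ we see that $\mathrm{ET}(t)\to0$ already gives $q(t)\to q^*$.

The next result shows that the orders in Theorem 1 a) cannot be improved.

**Theorem 3 (Lower Bounds).** *Fix $0<\gamma\le1/4$. In each case below there is an instance satisfying Assumptions 1 and 2, with $\|X\|=a=1$ and $B\le9$, on which DIST-ETVC behaves as stated.*

a) *For any given $t\ge1/\gamma$, with $\varepsilon=\kappa=0$, we have $\operatorname{Viol}(q(t))=1/(\gamma t)$.*

b) *For $\mathrm{ET}\equiv\kappa\in(0,1]$, with $\varepsilon=0$, infinitely many messages are sent. Moreover, $\limsup_t\|q(t)-q^*\|\ge\kappa/2$ and $\limsup_t\operatorname{Viol}(q(t))\ge c_\gamma\kappa/2$, where $c_\gamma=\gamma(\lfloor1/\gamma\rfloor+1)-1>0$.*

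c) *For $\varepsilon\in(0,1/100]$, with $\kappa=0$, we have $\limsup_t\operatorname{Viol}(q(t))\ge\varepsilon^2/200$, and $\|q(t)-q^*\|\ge\varepsilon/15$ for all $t$.*

*Proof.* See Section 5.4. □

Finite communication under a constant threshold was observed numerically in [14], and its proof was left open. Part b) shows that it fails in general. Part c) shows that arbitrarily small model errors can prevent convergence. Its voltage map is affine, and we do not claim that it arises from (1). Thus $\varepsilon^2$ is sharp for the class of maps in Assumption 1.

### 4.2 Improved Convergence

Write $\lambda=(\underline\lambda,\bar\lambda)$ and $g(q)=(v(q)-\underline v,\ \bar v-v(q))$. Choose a number of stages $m\ge1$ and set
$$\beta_k=4^{k-m}L,\qquad N_k=16\cdot2^{m-k},\qquad T=\sum_{k=1}^mN_k=16(2^m-1).$$
Start from $\nu_0=o_1=0\in\mathbb R^{2I}$. Stage $k$ sets $\xi_0=\zeta_0=\nu_{k-1}$ and performs iterations $j=0,\dots,N_k-1$. In iteration $j$, put $\theta_j=2/(j+2)$ and run Steps 2 and 3 of either algorithm with multipliers $(1-\theta_j)\xi_j+\theta_j\zeta_j$. If $q^j$ is the resulting injection, update
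$$\zeta_{j+1}=\left[\frac{\theta_jL\zeta_j+\beta_ko_k-g(q^j)}{\theta_jL+\beta_k}\right]_+,\qquad\xi_{j+1}=(1-\theta_j)\xi_j+\theta_j\zeta_{j+1}.$$
The stage ends with $\nu_k=\xi_{N_k}$ and $o_{k+1}=(o_k+3\nu_k)/4$. From time $T$ on, Steps 2 and 3 are run with the multipliers held at $\nu_m$. All these updates are local to the buses.

**Theorem 4 (Accelerated Method).** *Let Assumptions 1 and 2 hold, let $\mathrm{ET}\equiv\kappa$ and $\eta=\Gamma\kappa$, and suppose $\varepsilon T\le22\|X\|$. Then no message is sent after time $T$, and for all $t\ge T$*
$$\operatorname{Viol}(q(t))\le\rho_T:=\frac{1800LB}{T^2}+240\|X\|\eta.$$
*If also $\rho_T\le\sigma/2$, then $C(q(t))-C^*\le2B\rho_T+\rho_T^2/L+a(\eta+3\varepsilon B/a)^2$.*

*Proof.* See Section 5.5. □

For $0<\varepsilon\le\|X\|$, the largest admissible $T$ makes the first term of $\rho_T$ of order $\varepsilon^2B/a$. This level is reached in $\mathcal O(\|X\|/\varepsilon)$ iterations. The bound of Theorem 1 with $\gamma=1/L$ needs order $\|X\|^2/\varepsilon^2$ iterations. By comparison, the accelerated theorem of [14] requires $\varepsilon=\kappa=0$.

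## 5 CONVERGENCE ANALYSIS

Section 5.1 collects preliminary results. Sections 5.2 to 5.5 prove the four theorems.

### 5.1 Duality Theory

Let $\mathcal K=\mathbb R_+^{2I}$ and $A=\begin{bmatrix}X\\-X\end{bmatrix}$, so that $\|A\|^2=aL/2$. Write $g(q)=Aq+c(q)$. The map $c$ is $\varepsilon_1$-Lipschitz, where $\varepsilon_1=\sqrt2\,\varepsilon$. Let $Q(z)$ maximize $\langle z,q\rangle-C(q)$ over $\mathcal Q$. Strong convexity gives
$$\langle z-z',Q(z)-Q(z')\rangle\ge a\|Q(z)-Q(z')\|^2.\tag{4}$$
By the triggering rules, both algorithms have the form
$$q(t)=Q(A^T\lambda(t)+u(t)),\quad\|u(t)\|\le a\Gamma\,\mathrm{ET}(t),\quad\lambda(t+1)=[\lambda(t)-\gamma g(q(t))]_+.\tag{5}$$
Put $G(t)=(\lambda(t)-\lambda(t+1))/\gamma$ and $r(t)=\|G(t)\|$. Then
$$g(q(t))-G(t)\ge0,\qquad\langle g(q(t))-G(t),\lambda(t+1)\rangle=0.\tag{6}$$
In particular, $\operatorname{Viol}(q(t))=\|[-g(q(t))]_+\|\le r(t)$.

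The negative Lagrangian and the negative dual function of (3) are
$$\varphi(y,q)=\langle y,g(q)\rangle-C(q),\qquad f(y)=\max_{q\in\mathcal Q}\varphi(y,q).$$
The function $f$ is convex, and $f(y)\ge\varphi(y,q^*)\ge-C^*$ on $\mathcal K$.

The model *frozen at* $\tilde q\in\mathcal Q$ replaces $g(q)$ by $Aq+c(\tilde q)$. We denote its functions by $\tilde\varphi$ and $\tilde f$. By (4), the gradient $\nabla\tilde f(y)=AQ(A^Ty)+c(\tilde q)$ is $(L/2)$-Lipschitz.

**Lemma 2.** *Let $q=Q(A^T\lambda+u)$ and $y\in\mathbb R^{2I}$.*

a) *If $q'=Q(A^Ty+u')$, then*
$$\|\lambda-y-\gamma A(q-q')\|^2\le\|\lambda-y\|^2+\gamma\|u-u'\|^2/a.$$

b) *If $\|u\|\le a\eta$, then for all $q'\in\mathcal Q$*
$$\varphi(y,q')-\varphi(y,q)\le\big(\|A^T(y-\lambda)\|+a\eta+\varepsilon_1\|y\|\big)\|q'-q\|-\tfrac a2\|q'-q\|^2,\tag{7}$$
*and hence*
$$f(y)\le\varphi(y,q)+\tfrac L2\|y-\lambda\|^2+a\big(\eta+\varepsilon_1\|y\|/a\big)^2.\tag{8}$$
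*For a frozen model, (7) and (8) hold with $\varepsilon_1=0$.*

*Proof.* a) Put $\Delta=\|q-q'\|$. By (4) and $\gamma\|A\|^2\le a/2$, the left side exceeds $\|\lambda-y\|^2$ by at most
$$-\tfrac32\gamma a\Delta^2+2\gamma\|u-u'\|\Delta\le\gamma\|u-u'\|^2/a.$$

b) The definition of $Q$ gives $\langle A^T\lambda+u,q'-q\rangle-C(q')+C(q)\le-\frac a2\|q'-q\|^2$. Adding $\langle A^T(y-\lambda)-u,q'-q\rangle+\langle y,c(q')-c(q)\rangle$ yields (7). For (8), maximize over $\|q'-q\|$ and use $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$. □

**Lemma 3.** *Let Assumptions 1 and 2 hold and $\mathrm{ET}\le\kappa$.*

a) *The iterates (5) satisfy $\|\lambda(t)\|\le B$.*

b) *For $y\in\mathcal K$ and $\tilde q\in\mathcal Q$ we have $\langle y,AQ(A^Ty)+c(\tilde q)\rangle\ge\sigma(\|y\|-B)$. Every frozen function $\tilde f$ has a minimizer on $\mathcal K$ of norm at most $B$.*

c) *Some $\lambda^e\in\mathcal K$ satisfies $\|\lambda^e\|\le B$ and $f(\lambda^e)\le-C^*+\varepsilon_1^2B^2/(2a)$.*

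*Proof.* Assumption 2 says that $Aq^\circ+c(q)\ge\sigma\mathbf 1$ on $\mathcal Q$. Note also that $q^\circ=Q(\nabla C(q^\circ))$.

a) Consider a step from $\lambda$ to $\lambda^+$. In each coordinate with $\lambda_i^+>0$ we have $\lambda_i^++\gamma\sigma\le(\lambda-\gamma A(q-q^\circ))_i$. Square, sum, and apply Lemma 2 a) with $y=0$ and $u'=\nabla C(q^\circ)$. This gives
$$\|\lambda^+\|^2+2\gamma\sigma\|\lambda^+\|\le\|\lambda\|^2+2\gamma\sigma B.$$
So $\|\lambda\|\le B$ implies $\|\lambda^+\|\le B$.

b) Let $q=Q(A^Ty)$. By (4),
$$\langle A^Ty,q-q^\circ\rangle\ge a\|q-q^\circ\|^2+\langle\nabla C(q^\circ),q-q^\circ\rangle\ge-\sigma B.$$
Add $\langle y,Aq^\circ+c(\tilde q)\rangle\ge\sigma\|y\|$. The frozen problem is a feasible convex quadratic program, so $\tilde f$ has a minimizer on $\mathcal K$. There $\langle y,\nabla\tilde f(y)\rangle=0$, and thus $\|y\|\le B$.

c) By the proof of a), the update with $u=0$ maps $\{y\in\mathcal K:\|y\|\le B\}$ continuously into itself. Brouwer's theorem gives a fixed point $\lambda^e$. By (6), $q^e=Q(A^T\lambda^e)$ is feasible and $\varphi(\lambda^e,q^e)=-C(q^e)\le-C^*$. Now maximize (7) over $q'$, with $y=\lambda=\lambda^e$ and $\eta=0$. □

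For a frozen model and $y\in\mathcal K$, define the exact step and the slope by
$$My=[y-\gamma\nabla\tilde f(y)]_+,\qquad S(y)=\min\{\|\nabla\tilde f(y)-\mathsf n\|:\mathsf n\ge0,\ \langle\mathsf n,y\rangle=0\}.$$
The slope vanishes at minimizers. Convexity gives $\tilde f(y')\ge\tilde f(y)-S(y)\|y'-y\|$ for $y'\in\mathcal K$.

**Lemma 4.** *For $\lambda,y\in\mathcal K$ and $n\ge1$,*
$$\|\lambda-M\lambda\|\le\gamma S(\lambda),\qquad S(M^n\lambda)\le S(y)+\frac{\|\lambda-y\|}{\gamma n}.$$

*Proof.* If $\mathsf n\ge0$ is orthogonal to $\lambda$, then $\lambda=[\lambda-\gamma\mathsf n]_+$. The first claim follows because $[\cdot]_+$ is nonexpansive.

Put $\lambda^+=M\lambda$, $G=(\lambda-\lambda^+)/\gamma$ and $D=\nabla\tilde f(\lambda)-\nabla\tilde f(\lambda^+)$. The vector $\nabla\tilde f(\lambda)-G$ is nonnegative and orthogonal to $\lambda^+$. Cocoercivity gives $\langle D,G\rangle\ge\|D\|^2$. Therefore
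$$S(\lambda^+)\le\|G-D\|\le\|G\|\le S(\lambda).$$
Add the two standard inequalities
$$\tilde f(y)\ge\tilde f(\lambda)+\langle\nabla\tilde f(\lambda),y-\lambda\rangle,\qquad\tilde f(\lambda)\ge\tilde f(\lambda^+)+\langle\nabla\tilde f(\lambda^+),\lambda-\lambda^+\rangle+\tfrac\gamma2\|D\|^2.$$
This gives $\tilde f(y)-\tilde f(\lambda^+)\ge\langle G,y-\lambda^+\rangle+\frac\gamma2(\|G-D\|^2-\|G\|^2)$, and so
$$\tilde f(\lambda^+)-\tilde f(y)+\tfrac\gamma2S(\lambda^+)^2\le\frac{\|\lambda-y\|^2-\|\lambda^+-y\|^2}{2\gamma}.\tag{9}$$
Taking $y=\lambda$ shows that $\tilde f(\lambda)-\tilde f(\lambda^+)\ge\gamma S(\lambda^+)^2$.

Let $\lambda_k=M^k\lambda$. The slopes are nonincreasing, so $\tilde f(\lambda_k)\ge\tilde f(\lambda_n)+(n-k)\gamma S(\lambda_n)^2$. Summing (9) over $n$ steps yields
$$n\big(\tilde f(\lambda_n)-\tilde f(y)\big)+\frac{\gamma n^2}2S(\lambda_n)^2\le\frac{\|\lambda-y\|^2-\|\lambda_n-y\|^2}{2\gamma}.$$
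The first term is at least $-nS(y)\|\lambda_n-y\|\ge-\gamma n^2S(y)^2/2-\|\lambda_n-y\|^2/(2\gamma)$. Thus $S(\lambda_n)^2\le S(y)^2+\|\lambda-y\|^2/(\gamma n)^2$. □

We now compare the algorithm with exact trajectories of the model frozen at its current operating point.

**Lemma 5.** *Let $k\ge1$ and $2^k\le t+1$, and put $t_j=t+1-2^j$. Freeze the model at $q(t)$ and let $\tilde\lambda$ minimize $\tilde f$ on $\mathcal K$. If $\|u(\tau)\|\le a\eta$ for $t_k\le\tau\le t$, then*
$$r(t)\le\frac{2\|\lambda(t_k)-\tilde\lambda\|}{\gamma2^k}+8\sqrt{\frac a\gamma}\,\eta+4\varepsilon_1\sum_{i=1}^{2^k-1}\frac{\|q(t-i)-q(t)\|}i.$$

*Proof.* By Lemma 2 a), for $y\in\mathcal K$ and $t_k\le\tau\le t$,
$$\|\lambda(\tau+1)-My\|\le\sqrt{\|\lambda(\tau)-y\|^2+\gamma a\eta^2}+\gamma\varepsilon_1\|q(\tau)-q(t)\|.\tag{10}$$
For $0\le j<k$, put $y_j=M^{2^j}\lambda(t_{j+1})$ and $d_j=\|\lambda(t_j)-y_j\|$. Iterating (10) gives
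$$d_j\le\eta\sqrt{\gamma a2^j}+\gamma\varepsilon_1\sum_{2^j\le i<2^{j+1}}\|q(t-i)-q(t)\|.$$
Lemma 4 gives
$$S(y_{k-1})\le\frac{2\|\lambda(t_k)-\tilde\lambda\|}{\gamma2^k},\qquad S(y_{j-1})\le S(y_j)+\frac{2d_j}{\gamma2^j}\quad(1\le j<k).$$
By the triangle inequality through $y_0$ and $My_0$, and (10) at $\tau=t$,
$$\gamma r(t)\le2d_0+\gamma S(y_0)+\eta\sqrt{\gamma a}.$$
Combine these bounds. To finish, use $1+2\sum_{j\ge0}2^{-j/2}<8$, and $2/2^j\le4/i$ for $i<2^{j+1}$. □

**Lemma 6.** *Let $\delta\ge0$. Suppose that $\lambda_0,\dots,\lambda_n\in\mathcal K$ satisfy*
$$f(\lambda_{\tau+1})-f(y)\le\frac{\|\lambda_\tau-y\|^2-\|\lambda_{\tau+1}-y\|^2}{2\gamma}+\delta\tag{11}$$
*for all $y\in\mathcal K$ and $0\le\tau<n$. Then for all $y\in\mathcal K$,*
$$f(\lambda_n)\le f(y)+\frac{\|\lambda_0-y\|^2}{2\gamma n}+(4I+3)\delta.$$

*Proof.* Let $h=\min_{1\le\tau\le n}f(\lambda_\tau)$. Summing (11) gives $h\le f(y)+\|\lambda_0-y\|^2/(2\gamma n)+\delta$.

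Suppose that $f(\lambda_n)>h+(4I+2)\delta$. For $j=0,\dots,2I+1$, let $p_j$ be the last iterate with value at most $h+2j\delta$. For $i<j$, the midpoint $y'$ of $p_i$ and $p_j$ has $f(y')\le h+(2j-1)\delta$. By (11), every step after $p_j$ moves strictly closer to $y'$. Hence $\|\lambda_n-y'\|<\|p_i-p_j\|/2$, which means $\langle p_i-\lambda_n,p_j-\lambda_n\rangle<0$. But $\mathbb R^{2I}$ contains at most $2I+1$ vectors with pairwise negative inner products. □

### 5.2 Proof of Theorem 1

Write $\eta=\eta(t)$, $\eta'=\eta+\varepsilon_1B/a$ and $\omega=\varepsilon_1\sqrt{\gamma/a}$. By Lemma 3 a), $r(\tau)\le2B/\gamma$ for all $\tau$.

**Case a):** We show that the injections move by order $r\sqrt i$ in $i$ steps, up to the threshold error. On windows of length of order $\omega^{-2}$, the last term of Lemma 5 can then be absorbed into the left side.

Put $N_0=(112\omega)^{-2}$, with $N_0=\infty$ if $\omega=0$. Take an integer $H$ with $1\le H\le\min\{\lceil t/2\rceil,N_0\}$. Choose $n\in\{1,\dots,H\}$ to maximize $n\,r(t-H+n)$, and set $t'=t-H+n$ and $r=r(t')$. We claim that
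$$r\le\frac{32B}{\gamma n}+17\sqrt{\frac a\gamma}\,\eta.\tag{12}$$
This is clear for $n=1$, so let $n\ge2$. By maximality, $r(t'-i)\le2r$ for $0\le i\le n/2$.

Fix $1\le i\le n/2$. Let $\Delta q,\Delta G,\Delta u,\Delta g$ be the differences between the values at times $t'-i$ and $t'$. Put $\Delta^+=\lambda(t'-i+1)-\lambda(t'+1)$. Then
$$\|\Delta^+\|\le2\gamma ir,\qquad\|\Delta G\|\le3r,\qquad\lambda(t'-i)-\lambda(t')=\Delta^++\gamma\Delta G.$$
Complementarity (6) gives $\langle\Delta^+,\Delta g\rangle\le\langle\Delta^+,\Delta G\rangle$. Also $\|\Delta g-A\Delta q\|\le\varepsilon_1\|\Delta q\|$. Hence (4) yields
$$\begin{aligned}a\|\Delta q\|^2&\le\langle\Delta^+,A\Delta q\rangle+\langle\gamma A^T\Delta G+\Delta u,\Delta q\rangle\\&\le6\gamma ir^2+\big(2\varepsilon_1\gamma ir+3r\sqrt{\gamma a/2}+2a\eta\big)\|\Delta q\|.\end{aligned}$$
Solving this quadratic inequality and using $\omega\sqrt i\le1$, we get
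$$\begin{aligned}\varepsilon_1\|\Delta q\|&\le\Big(\sqrt6\,\omega\sqrt i+2\omega^2i+\tfrac3{\sqrt2}\omega\Big)r+2\omega\eta\sqrt{a/\gamma}\\&\le\omega\sqrt i\,\big(7r+2\eta\sqrt{a/\gamma}\big).\end{aligned}$$

Apply Lemma 5 at time $t'$, with the largest $k$ such that $2^k-1\le n/2$. Then $2^k>n/4$, and Lemma 3 bounds the distance in the first term by $2B$. Since $\sum_{i\le H}i^{-1/2}\le2\sqrt H$,
$$r\le\frac{16B}{\gamma n}+8\eta\sqrt{a/\gamma}+8\omega\sqrt H\,\big(7r+2\eta\sqrt{a/\gamma}\big).$$
As $\omega\sqrt H\le1/112$, the coefficient of $r$ on the right is at most $1/2$. This proves (12).

Maximality also gives $Hr(t)\le nr$, and therefore
$$r(t)\le\frac{32B}{\gamma H}+17\eta\sqrt{a/\gamma}.$$
If $N_0\ge1$, the largest admissible $H$ satisfies $1/H\le2/t+2/N_0$. If $N_0<1$, we use $r(t)\le2B/(\gamma N_0)$ instead. Since $64/(\gamma N_0)=128\cdot112^2\varepsilon^2/a\le K\varepsilon^2/a$, both cases give
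$$\operatorname{Viol}(q(t))\le r(t)\le\rho(t).$$

**Case b):** Apply (8) with $\lambda=\lambda(t)$ and $y=\lambda(t+1)$, and then use (6):
$$-C^*\le f(\lambda(t+1))\le\langle\lambda(t+1),G(t)\rangle-C(q(t))+\tfrac\gamma2r(t)^2+a\eta'^2.$$
Since $\gamma r(t)\le2B$, it follows that $C(q(t))-C^*\le2Br(t)+a\eta'^2$.

**Case c):** The point $\lambda(\tau+1)$ minimizes $\varphi(y,q(\tau))+\|y-\lambda(\tau)\|^2/(2\gamma)$ over $y\in\mathcal K$. This function is $(1/\gamma)$-strongly convex. Together with (8) and $\varphi\le f$, this gives (11) with $\delta=a\eta'^2$ for $t_0\le\tau<t$, where $t_0=\lfloor t/2\rfloor$.

Put $R=\|\lambda(t_0)-\lambda^e\|$. Lemma 6 and Lemma 3 c) give
$$f(\lambda(t))+C^*\le\frac{R^2}{2\gamma(t-t_0)}+\big(4I+\tfrac72\big)a\eta'^2.$$
Let $\Delta=\|q(t)-q^*\|$. Inequality (7) with $y=\lambda=\lambda(t)$ and $q'=q^*$ gives $\frac a2\Delta^2-a\eta'\Delta\le f(\lambda(t))+C^*$. Consequently
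$$\Delta\le\frac R{\sqrt{a\gamma(t-t_0)}}+\big(1+\sqrt{8I+8}\big)\eta'\le\frac R{\sqrt{a\gamma(t-t_0)}}+5\sqrt I\,\eta'.\tag{13}$$
Both $\lambda(t_0)$ and $\lambda^e$ are nonnegative, so $R^2\le2B^2$. Finally, $t-t_0\ge t/2$. □

### 5.3 Proof of Theorem 2

Here $\varepsilon_1=0$, $\tilde f=f$, $M\lambda^*=\lambda^*$ and $f(\lambda^*)=-C^*$. Lemma 2 a) gives
$$\|\lambda(\tau+1)-\lambda^*\|^2\le\|\lambda(\tau)-\lambda^*\|^2+\gamma a\Gamma^2\mathrm{ET}(\tau)^2,$$
so $\|\lambda(t_0)-\lambda^*\|\le R$. The derivation of (13) applies with $\lambda^*$ in place of $\lambda^e$ and $\eta'=\eta$. It needs no bound on the multipliers, because $\varepsilon_1=0$.

For the violation, apply Lemma 5 with the largest $k$ such that $2^k\le t-t_0+1$. Then $2^k>(t-t_0)/2$, and fewer than $2^k$ steps separate time $t_0$ from time $t+1-2^k$. Hence $\|\lambda(t+1-2^k)-\lambda^*\|\le R+\eta\sqrt{\gamma a2^k}$, and the claim follows. □

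### 5.4 Proof of Theorem 3

In all three examples $a_i=1$ and $\bar v=\underline v+10\cdot\mathbf 1$. In a) and b) there is one inverter, with $X=1$, $\mathcal Q=[0,2]$, $q^\circ=2$ and $\sigma=1$.

**Case a):** Take $b=1$ and $v(q)-\underline v=q-1/(\gamma t)$. For $\tau\le t$ the price equals $\tau/t\le1$, and so $q(\tau)=0$.

**Case b):** Take $b=0$ and $v(q)-\underline v=q-\kappa$, so that $q^*=\kappa$. Suppose that the local and transmitted prices both equal $\kappa-e$, with $e\in(0,\kappa]$. This holds at $t=0$.

The local price rises by $\gamma e$ per step. The next transmitted value is $\kappa+h$, where $\kappa-e<h\le\kappa$. The local price then falls by $\gamma h$ per step, subject to clipping at zero. It is transmitted after $n$ steps, where $n\gamma h>\kappa$, and its value is then $\kappa-e'$ with $e'=\min\{\kappa,(n\gamma-1)h\}$. Since $n\gamma>1$, we have $e'\ge c_\gamma h>0$.

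The cycle therefore repeats forever. In each cycle $\max\{e,h\}\ge\kappa/2$ and $\max\{e,e'\}\ge c_\gamma\kappa/2$.

**Case c):** Let $I=3$, $\omega=\varepsilon/\sqrt2$, $\Pi=\mathbf 1\mathbf 1^T/3$ and $P=\mathrm{Id}-\Pi$. Let $J$ vanish on $\mathbf 1$ and rotate $\mathbf 1^\perp$ by a right angle. Fix $\xi\perp\mathbf 1$ with $\|\xi\|=1/10$. Take $b=0$, $\mathcal Q=[-10,10]^3$ and
$$X=\Pi+\omega P,\qquad v(q)-\underline v=(\Pi+\omega J)q-\mathbf 1-\omega^2J\xi.$$
This $X$ belongs to a trunk with three equal branches. Assumption 1 holds because $\|\omega(J-P)\|=\varepsilon$. Assumption 2 holds with $q^\circ=2\cdot\mathbf 1$ and $\sigma=2/3$, so $B=9$.

By Lemma 3 a), the injections never saturate and the upper multipliers stay at zero. Write $\lambda$ for the lower multipliers, and put $\alpha=\langle\mathbf 1,\lambda\rangle/3-1$ and $y=P\lambda-\xi$. The iteration is
$$q=X\lambda,\qquad\lambda^+=[\lambda-\gamma h]_+,\qquad h=v(q)-\underline v=\alpha\mathbf 1+\omega^2Jy.$$

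We first show that $\|y\|\ge1/10$ at all times. This is true at $t=0$. In a step without clipping, $y^+=y-\gamma\omega^2Jy$, so $\|y^+\|\ge\|y\|$. If a coordinate is clipped, then some $h_i>0$, which forces $\alpha\ge-1/2$. The mean of $\lambda^+$ is then at least $1+(1-\gamma)\alpha\ge1/2$, while one coordinate is zero. Thus $\|y^+\|\ge1/2-1/10$.

The point $q^*=\mathbf 1+\omega\xi$ is optimal, with multiplier $\mathbf 1+J\xi>0$. Since $P(q-q^*)=\omega y$, we obtain $\|q(t)-q^*\|\ge\omega/10\ge\varepsilon/15$.

Now suppose that $\operatorname{Viol}(q(t))\le\omega^2/100$ for all large $t$. The vector $Jy$ has mean zero, so one of its entries is at most $-\|y\|/\sqrt6$. Hence $\alpha\ge\omega^2\|y\|/4$. It follows that
$$\langle\lambda,h\rangle=3\alpha+3\alpha^2+\omega^2\langle\xi,Jy\rangle\ge\tfrac{13}5\alpha+3\alpha^2,\qquad\|h\|^2\le19\alpha^2.$$
As $\gamma\le1/4$, we get $\|\lambda^+\|^2\le\|\lambda\|^2-5\gamma\alpha\le\|\lambda\|^2-\gamma\omega^2/8$ at every late step. This is impossible. □

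### 5.5 Proof of Theorem 4

Since $N_1\le T<2N_1$ and $\beta_kN_k^2=256L$, the hypothesis on $T$ gives
$$\varepsilon_1^2/a\le\beta_1\le1024L/T^2,\qquad\varepsilon\le1.4\|X\|.\tag{14}$$

**Regularized equilibria.** Let $\Phi(y)=g(Q(A^Ty))$. By (4) and the Lipschitz bound on $c$,
$$\langle\Phi(y)-\Phi(y'),y-y'\rangle\ge-\frac{\varepsilon_1^2}{4a}\|y-y'\|^2.\tag{15}$$
So $y\mapsto\Phi(y)+\beta_k(y-o_k)$ is continuous and strongly monotone, and its complementarity problem has a unique solution $\mu_k\in\mathcal K$. With $G_k=\beta_k(o_k-\mu_k)$, the vector $\Phi(\mu_k)-G_k$ is nonnegative and orthogonal to $\mu_k$. Lemma 3 b) gives
$$\langle\mu_k,G_k\rangle\ge\sigma(\|\mu_k\|-B).\tag{16}$$
Since $G_1=-\beta_1\mu_1$, we have $\|\mu_1\|\le B$ and $\|G_1\|\le\beta_1B$.

For $k<m$ put $e=\nu_k-\mu_k$ and $D=\mu_{k+1}-\mu_k$. Then $G_{k+1}-G_k=\beta_k(3e-4D)$. Complementarity and (15) give $\langle G_{k+1}-G_k,D\rangle\ge-\beta_k\|D\|^2$, that is, $\langle e,D\rangle\ge\|D\|^2$. Hence
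$$\|\nu_k-\mu_{k+1}\|\le\|e\|,\qquad\|G_{k+1}-G_k\|\le3\beta_k\|e\|.\tag{17}$$

**One stage.** Drop the index $k$, and freeze the model at $\tilde q=Q(A^T\mu)$. Let $\psi(y)=\frac\beta2\|y-o\|^2$ and $F=\tilde f+\psi$. Then $\mu$ minimizes $F$ on $\mathcal K$. By (8) for the frozen model and convexity,
$$F(\xi_{j+1})\le(1-\theta_j)F(\xi_j)+\theta_j\Psi(\zeta_{j+1})+a\eta^2,$$
where $\Psi(y)=\tilde\varphi(y,q^j)+\psi(y)+\frac{\theta_jL}2\|y-\zeta_j\|^2$.

Put $w=c(q^j)-c(\tilde q)$. The point $\zeta_{j+1}$ minimizes $\Psi+\langle w,\cdot\rangle$ on $\mathcal K$, so
$$\Psi(\zeta_{j+1})\le\Psi(\mu)+\langle w,\mu-\zeta_{j+1}\rangle-\frac{\theta_jL+\beta}2\|\mu-\zeta_{j+1}\|^2.$$
Strong concavity in $q$ gives
$$\tilde\varphi(\mu,q^j)\le\tilde f(\mu)-\tfrac a2\|q^j-\tilde q\|^2,$$
and (14) gives
$$\langle w,\mu-\zeta_{j+1}\rangle\le\tfrac a2\|q^j-\tilde q\|^2+\tfrac\beta2\|\mu-\zeta_{j+1}\|^2.$$
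The model error is thus absorbed completely, and
$$F(\xi_{j+1})-F(\mu)\le(1-\theta_j)\big(F(\xi_j)-F(\mu)\big)+\frac{\theta_j^2L}2\big(\|\zeta_j-\mu\|^2-\|\zeta_{j+1}-\mu\|^2\big)+a\eta^2.$$
Divide by $\theta_j^2$ and sum, using $\theta_0=1$ and $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$. By strong convexity of $F$,
$$\frac{\beta_k}2\|\nu_k-\mu_k\|^2\le\frac{2L\|\nu_{k-1}-\mu_k\|^2}{N_k^2}+N_ka\eta^2.\tag{18}$$

**Summing the stages.** Put $E_k=\beta_k\|\nu_k-\mu_k\|$ and $E_0=\beta_1B/4$. From (17), (18) and $\|\mu_1\|\le B$,
$$E_k\le\tfrac12E_{k-1}+\sqrt{128}\,\|X\|\eta\,2^{(k-m)/2}.$$
Hence $\sum_{k=1}^mE_k\le\beta_1B/4+78\|X\|\eta$. By (17),
$$\|G_m\|+3E_m\le\tfrac74\beta_1B+234\|X\|\eta.$$

After time $T$ the prices do not change, so no message is sent and $q(t)=q(T)$. Let $\tilde q=Q(A^T\mu_m)$. By (4), (14) and $\beta_m=L$,
$$\|v(q(T))-v(\tilde q)\|\le2.4\|X\|\Big(\frac{\|A\|E_m}{aL}+\eta\Big)\le E_m+3\|X\|\eta.$$
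Thus $\|G_m\|+\|v(q(T))-v(\tilde q)\|\le\rho_T$. Since $\operatorname{Viol}(\tilde q)\le\|G_m\|$, the violation bound follows.

If $\rho_T\le\sigma/2$, then (16) gives $\|\mu_m\|\le2B$. The difference of the two nonnegative halves of $\mu_m$ has norm at most $\|\mu_m\|$. Therefore
$$\langle\mu_m,g(q(T))\rangle\le\|\mu_m\|\big(\|G_m\|+\|v(q(T))-v(\tilde q)\|\big)\le2B\rho_T.$$
Apply (8) with $y=\mu_m$ and $\lambda=\nu_m$. The cost bound follows from $f(\mu_m)\ge-C^*$ and $E_m\le\rho_T$. □

## 6 CONCLUSIONS

We extended the convergence theory of event triggered voltage control from linearized to nonlinear power flow, and from averages to the injected iterates. With a Lipschitz linearization error and a sufficient feasibility margin, the model error affects voltage violation and cost only at second order. Our results assume static loads, and their numerical constants are conservative. It remains open whether the oscillation of Theorem 3 c) can occur under the exact equations (1).

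## A PROOF OF LEMMA 1

Existence follows by the contraction argument of [7]. Put $\beta=8/7$. On the set $\|V-\mathbf 1\|_\infty\le1/8$ we have $|1/V|\le\beta\mathbf 1$. There the right side of (1) stays within $\beta\ell<1/8$ of $\mathbf 1$, and it has Lipschitz constant at most $\beta^2\ell<1$ in the maximum norm. So this set contains a unique solution, which satisfies $|V-\mathbf 1|\le\beta\ell\mathbf 1$.

Take $q,q'\in\mathcal Q$, with injections $s,s'$ and voltages $V,V'$, and denote differences by $\Delta$. Put $h=W|\Delta s|$ and $\Sigma=\operatorname{diag}|s'|$.

The sets $\mathcal P_i\cap\mathcal P_j$ and $\mathcal P_j\cap\mathcal P_k$ are nested, and the smaller lies in $\mathcal P_i\cap\mathcal P_k$. Hence $W_{ij}W_{jk}\le W_{ik}(W_{ij}+W_{jk})$. This gives $W\Sigma W\le2\ell W$ entrywise, and so $W\Sigma h\le2\ell h$.

From (1),
$$\Delta V=Z\,\overline{\Big(\frac{\Delta s}V-\frac{s'\Delta V}{VV'}\Big)},\qquad\text{so}\qquad|\Delta V|\le\beta h+\beta^2W\Sigma|\Delta V|.$$
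Iterating this inequality gives $|\Delta V|\le\beta h/(1-2\beta^2\ell)\le1.6h$. Since $|1/V-\mathbf 1|\le\beta^2\ell\mathbf 1$, we obtain
$$|\Delta V-Z\overline{\Delta s}|\le\beta^2\ell h+3.2\beta^2\ell h\le5.5\ell h.$$

At the inverter buses, $\Delta v=\operatorname{Re}\big(\overline{(V+V')}\,\Delta V\big)$ and $2\operatorname{Re}(Z\overline{\Delta s})=X\Delta q$. Therefore, at these buses,
$$|\Delta v-X\Delta q|\le(11+3.2\beta)\ell h\le15\ell h.$$
There we also have $h\le\frac\chi2X|\Delta q|$ and $h\le2\ell\mathbf 1$. These two bounds give the two remaining claims. □
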